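# A Short Proof That the Human Aware Dual Expert Algorithm Avoids Chatter

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A robot and a human who adapt to each other may reverse their choices together forever, a failure known as chatter. Young, Yao and Zhang proved that their Human Aware Dual Expert Algorithm prevents this when the human follows the Rescorla-Wagner model. We give a simpler proof, based on one inequality for the human and one for the robot, which needs neither an automaton nor a partition of the human's states. It gives permanent agreement for every learning rate and every initial state, with at most three errors from the standard initial weights.**

## I. Introduction

When a robot learns from a person who is also learning from the robot, each is correcting toward a moving target. Two corrections made at the same moment can cancel, as when two people in a corridor step aside in the same direction. Endless repetition of this event is called *chatter*.

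Young, Yao and Zhang [1] studied chatter between a Rescorla-Wagner learner [2] and the Dual Expert Algorithm (DEA) of [3]. Like the weighted majority algorithm [4], DEA penalizes a wrong expert multiplicatively. They showed that DEA can chatter, and their main theorem is that a modified version, the Human Aware DEA (HADEA), cannot. Their proof is the only one we know. It partitions the human's states into infinitely many sets $B_{A,n}$, indexed by the number $n$ of errors needed to change the human's action $A$. It computes these sets and the transitions between them, and then compares $n$ with the corresponding counter $R$ of an automaton for the robot. The cases $n<R$, $n>R$ and $n=R$ each split further.

Related ideas are familiar from learning in games, where this human model is a form of fictitious play with fading memory. Strict equilibria are absorbing for fictitious play [5], and inertia is a standard remedy for simultaneous switching [6]. Our argument reflects both ideas but relies on no cited result.

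This note makes two contributions. (1) We prove the main theorem of [1] by examining a single event, a switch of the robot to the action that wins ties. The robot must repeat that action, and when it does, the human chooses it too. It does not matter how close the human was to switching, so the sets $B_{A,n}$ and the comparison of counters disappear. (2) The same inequalities bound the number of errors independently of the human's parameters, and identify exactly when DEA chatters from its standard initial weights.

## II. Problem Setup

At interaction $t=0,1,2,\dots$, the human chooses $A_t\in\{-1,1\}$ and the robot chooses $\lambda_t\in\{-1,1\}$. The interaction is a *match* if $A_t=\lambda_t$ and an *error* otherwise.

### A. Human Learning Model

The human has a fixed learning rate $\gamma\in(0,1)$ and an internal state $V_t$, with

$$V_{t+1}=(1-\gamma)V_t+\gamma\lambda_t. \tag{1}$$

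The action is $A_t=1$ if $V_t\ge0$ and $A_t=-1$ otherwise. Thus, for $a=\pm1$,

$$A_t=a\ \Rightarrow\ aV_t\ge0,\qquad\quad aV_t>0\ \Rightarrow\ A_t=a. \tag{2}$$

In [1] the initial state lies in $[-1,1]$. Here $V_0$ may be any real number.

### B. Dual Expert Algorithms

The robot keeps two weights $W_1(t),W_{-1}(t)\in(0,\frac12]$ and selects the action with the larger weight. Ties go to a fixed action $p$, so

$$\lambda_t=p\iff W_p(t)\ge W_{-p}(t). \tag{3}$$

To *boost* a weight $W$ is to replace it by $\min\{2W,\frac12\}$. After interaction $t$, the weights change only as follows.

1. After a match, boost $W_{\lambda_t}$.
2. After an error, halve $W_{\lambda_t}$.
3. (HADEA only.) If that halving changes the action selected by (3), boost the weight of the newly selected action.

The *standard* initial weights are $W_1(0)=W_{-1}(0)=\frac12$. All later weights are then powers of $\frac12$, and for such weights these rules are exactly Algorithms 1 and 2 of [1]. We allow both values of $p$, because the pseudocode of [1] has $p=-1$, while its equations (5), (6) and its simulations have $p=1$.

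### C. Chatter Definition

*Definition 2.1 (from [1]):* The system *chatters* if $A_t=-\lambda_t$, $A_{t+1}=-A_t$ and $\lambda_{t+1}=-\lambda_t$ for all sufficiently large $t$.

We say that the system *settles* if $A_t$ and $\lambda_t$ are eventually equal to the same constant. Settling excludes chatter, and it is the stronger conclusion that the arguments of [1] actually reach. We therefore prove settling.

## III. Chatter Analysis

The two lemmas of this section hold for both algorithms. The first is Theorem 4.1 of [1], with essentially its original proof.

*Lemma 3.1:* If $A_t=\lambda_t=a$, then $A_u=\lambda_u=a$ for all $u\ge t$.

*Proof:* By (1) and (2), $aV_{t+1}=(1-\gamma)aV_t+\gamma>0$, so $A_{t+1}=a$. The robot only boosts the selected weight, so $\lambda_{t+1}=a$. The claim follows by induction. □

The second says that if the robot copies the human's last action, the human takes that action again one interaction later. It plays the role of Lemma 3.6 of [1], but assumes nothing about the size of $V_t$.

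*Lemma 3.2:* If $A_t=\lambda_{t+1}=a$, then $A_{t+2}=a$.

*Proof:* Apply (1) twice. Since $aV_t\ge0$ and $a\lambda_t\ge-1$,

$$aV_{t+2}=(1-\gamma)^2aV_t+\gamma(1-\gamma)a\lambda_t+\gamma\ \ge\ \gamma^2>0.\qquad\square$$

These lemmas already explain why DEA chatters. The next result is not needed for the main theorem.

*Theorem 3.3:* With the standard initial weights, DEA chatters if and only if interactions $0$ and $1$ are both errors.

*Proof:* A match excludes chatter by Lemma 3.1. For the converse, note that as long as only errors occur, DEA halves its two weights in turn and so alternates its action. If interactions $0,\dots,t+1$ are errors, then $\lambda_{t+1}=-\lambda_t=A_t$, and Lemma 3.2 gives $A_{t+2}=\lambda_{t+1}=-\lambda_{t+2}$. By induction, every interaction is an error and both actions alternate. □

For $p=1$ the condition reads $-\gamma/(1-\gamma)\le V_0<0$, which recovers Theorem 3.8 of [1].

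## IV. Human Aware DEA

Rule 3 enters the proof only through the following lemma. It corresponds to the counter reset in equation (13) of [1], and we derive it directly from the weights.

*Lemma 4.1:* Under HADEA, if $\lambda_t=-p$ and $\lambda_{t+1}=p$, then $\lambda_{t+2}=p$.

*Proof:* Let $w=W_{-p}(t)\le\frac12$. The switch means that $w$ was halved and that $W_p(t)\ge w/2$. Rule 3 then gives

$$W_p(t+1)=\min\{2W_p(t),\tfrac12\}\ \ge\ w=2W_{-p}(t+1).$$

So even if $W_p$ is halved after interaction $t+1$, (3) still selects $p$. □

*Theorem 4.2 (main theorem):* Under HADEA, the system settles for every $\gamma\in(0,1)$, every $V_0$ and all initial weights in $(0,\frac12]$. In particular, it never chatters.

*Proof:* By Lemma 3.1, one match is enough, so suppose that every interaction is an error. The robot cannot keep either action forever, since the weight of that action would tend to zero while the other stayed fixed and positive. Hence $\lambda_t=-p$ and $\lambda_{t+1}=p$ for some $t$. Interaction $t$ is an error, so $A_t=p$. Now Lemma 3.2 gives $A_{t+2}=p$ and Lemma 4.1 gives $\lambda_{t+2}=p$. This is a match, a contradiction. □

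Because the initial state is arbitrary, any interaction can be taken as time $0$. Theorem 4.2 therefore covers all the cases treated in Theorems 4.1, 4.3 and 4.4 of [1]. The same lemmas also bound the settling time.

*Corollary 4.3:* Let $R\ge1$ be the number of consecutive errors needed to make HADEA switch from its initial weights. Then every interaction $t\ge R+2$ is a match. The standard weights have $R=1$, so they lead to at most three errors.

*Proof:* By Lemma 3.1, we may assume that interactions $0,\dots,R+1$ are errors. Then $\lambda_R=-\lambda_{R-1}=A_{R-1}$, so $A_{R+1}=\lambda_R$ by Lemma 3.2, and hence $\lambda_{R+1}=-\lambda_R$. The robot has switched to $\lambda_R$ and left it at once, so Lemma 4.1 forces $\lambda_R=-p$. Thus $A_R=\lambda_{R+1}=p$, and Lemmas 3.2 and 4.1 give a match at $R+2$. It persists by Lemma 3.1. □

*Remark 4.4:* The proof also applies if the robot is defined by the automaton $(\lambda_t,R_t,s_t)$ in equations (7), (9) and (13) of [1]. To agree with the pseudocode, those equations must be read with $A_{t-1}$ for $A_t$ in (7) and (9), and with threshold $1$ for $0$ in (13). We used only three facts about the robot: a match preserves its action, continued errors force a switch, and Lemma 4.1. The automaton has the first by (7), and the second because errors count $R_t$ down to $1$. It has the third with $p=1$, because a switch from $-1$ to $1$ makes $s_t>1$ and so sets $R_t=2$.

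## V. Example

Take any $\gamma\in(0,1)$, the standard weights and $V_0=-p\gamma$. Then $V_1=p\gamma^2$, so $A_0=-p$ and $A_1=p$. The update rules and Lemma 3.2 give the remaining entries below, where weights are listed as $(W_p,W_{-p})$.

| $t$ | $A_t$ | DEA weights | DEA $\lambda_t$ | HADEA weights | HADEA $\lambda_t$ |
|---|---|---|---|---|---|
| 0 | $-p$ | $(1/2,1/2)$ | $p$ | $(1/2,1/2)$ | $p$ |
| 1 | $p$ | $(1/4,1/2)$ | $-p$ | $(1/4,1/2)$ | $-p$ |
| 2 | $-p$ | $(1/4,1/4)$ | $p$ | $(1/2,1/4)$ | $p$ |
| 3 | $p$ | $(1/8,1/4)$ | $-p$ | $(1/4,1/4)$ | $p$ |

DEA chatters by Theorem 3.3, while HADEA first matches at $t=3$. The bound of three errors is therefore attained for every learning rate. This agrees with the three steps reported in [1] for initial states from which DEA chatters.

## VI. Conclusion

HADEA avoids chatter because a switch to the action that wins ties is always held for a second interaction, and by then the Rescorla-Wagner learner chooses that action as well. Each of these facts is a single inequality. Together they give permanent agreement from every initial state, within a time bound that does not depend on the human's parameters.
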